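\documentclass{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{\textit{Theorem}}[section]
\newtheorem{proposition}{\textit{Proposition}}[section]
\newtheorem{lemma}{\textit{Lemma}}[section]
\newtheorem{definition}{\textit{Definition}}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\one}{\mathbf{1}}

\title{The complexity of ruling out spurious optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A continuous function is \textit{global} if it has no spurious local minima, and \textit{weakly global} if it has no spurious strict local minima in the sense of sets. We determine how hard these properties are to recognize in low-rank matrix recovery. The least-squares objective is known to be global when the restricted isometry constant is below $1/2$. At $1/2+2^{-n}$, we prove that deciding whether it is global is $\forall\exists\R$-complete, and that deciding whether it is weakly global is PSPACE-complete. The $\ell_1$ fit of an $n\times n$ rank-one sign matrix undergoes a similar transition. It is global under any $n/2-\sqrt n$ scattered sign errors, while with $n/2+\sqrt n$ errors weak globality is PSPACE-complete. The proofs embed prescribed landscapes into these problems. We also show that a coercive function is weakly global exactly when it is a limit of global functions.
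\end{abstract}

\section{Introduction}

Much of the theory of nonconvex matrix recovery consists of conditions under which every local minimum is a global minimum \cite{bns,glm}. The basic model is the \textit{Least-Squares} (LS) objective
\begin{equation}\label{eq:LS}
f(X):=\sum_i\langle A_i,XX^T-M\rangle^2,\qquad X\in\R^{n\times r},
\end{equation}
where $M\succcurlyeq0$ has rank $r$ and the $A_i$ are symmetric. Its restricted isometry constant is the least $\delta$ such that
$$(1-\delta)\|D\|^2\leqslant\sum_i\langle A_i,D\rangle^2\leqslant(1+\delta)\|D\|^2$$
for all symmetric $D$ of rank at most $2r$. Here $\|\cdot\|$ is the Euclidean or Frobenius norm. If $\delta<1/2$, there are no spurious local minima, and the constant cannot be improved \cite{zjsl,zsl,z21}. Many benign instances violate this condition, which has prompted a search for finer criteria \cite{msl,zyls}.

For data with outliers, Josz, Ouyang, Zhang, Lavaei and Sojoudi \cite{josz} asked about the landscape of the \textit{Least-Absolute Value} (LAV) objective
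\begin{equation}\label{eq:LAV}
f(x):=\sum_{i,j=1}^n|x_ix_j-M_{ij}|,\qquad x\in\R^n,
\end{equation}
where $M$ is a corrupted copy of $yy^T$. To this end they introduced global and weakly global functions (see Section \ref{sec:trap}), and proved that a compact limit of global functions is weakly global. One consequence is that \eqref{eq:LS} is still weakly global at $\delta=1/2$, since averaging the loss with $\|XX^T-M\|^2$ lowers $\delta$.

One would like to complete this theory with a criterion that tells, from the data, whether a landscape is benign. We show that the obstacle to such a criterion arises immediately past the known threshold. All data below are rational and written in binary. The class $\forall\exists\R$ consists of the problems that reduce in polynomial time to deciding a sentence $\forall\xi\,\exists\zeta\,\varphi(\xi,\zeta)$ over the reals, with $\varphi$ quantifier-free. It contains the second level $\Pi_2^p$ of the polynomial hierarchy and is contained in PSPACE.

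\begin{theorem}\label{thm:LS}
Among the instances of \eqref{eq:LS} with $\delta\leqslant1/2+2^{-n}$,
\begin{enumerate}
\item deciding whether $f$ is global is $\forall\exists\R$-complete;
\item deciding whether $f$ is weakly global is PSPACE-complete.
\end{enumerate}
Both statements also hold among the instances with $r=1$ and $\delta\leqslant0.57$.
\end{theorem}

For \eqref{eq:LAV}, the threshold must first be located. We say that $M$ has $k$ \textit{scattered errors} if it is obtained from $yy^T$, with $y\in\{-1,1\}^n$, by reversing the signs of $k$ entries, at most $n^{1/4}$ of which lie in any row or column. As in \cite{josz}, the errors need not be symmetric.

\begin{theorem}\label{thm:LAV}
There is an absolute constant $n_0$ such that the following holds for the instances of \eqref{eq:LAV} with $n\geqslant n_0$ and $k$ scattered errors. The global minima are $\pm y$, and:
\begin{enumerate}
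\item if $k\leqslant n/2-\sqrt n$, then $f$ is global;
\item among the instances with $k\leqslant n/2+\sqrt n$, deciding whether $f$ is weakly global is PSPACE-complete, and deciding whether it is global is coNP-hard.
\end{enumerate}
\end{theorem}

In particular, unless $\mathrm{NP}=\mathrm{PSPACE}$, no system of short and efficiently checkable certificates covers all weakly global instances of either problem. This is so even though the minimizers of the instances we construct are easy to find. The difficulty lies entirely in recognizing the landscape.

Earlier hardness results concern other questions. It is NP-hard to test whether a given point is a local minimum \cite{mk}, to decide whether a quartic polynomial has one \cite{az}, and to compute a best rank-one $\ell_1$ approximation \cite{gv}. Benign landscapes can also coexist with worst-case hardness \cite{fwbh}. Connectivity is PSPACE-hard for semialgebraic sets \cite{reif} and for solution sets of Boolean formulas \cite{gkmp}, and our reductions start from a variant of the latter result. They require in addition that we identify \textit{every} local minimum of an unconstrained objective of prescribed form, with data next to the benign regime. We know of no earlier completeness result for the absence of spurious local minima in matrix recovery.

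Regarding \eqref{eq:LAV}, the noiseless objective is weakly global \cite{josz} and in fact global \cite{gs,jl}. With outliers, there are guarantees under a nonnegativity constraint \cite{fs} and near the ground truth \cite{gong}. Small linear perturbations \cite{gs}, and sampling in related problems \cite{wdj}, can create spurious local minima. The first part of Theorem \ref{thm:LAV} holds on all of $\R^n$, for errors that reverse signs.

Section \ref{sec:trap} develops the general tools, including a converse to the limit theorem of \cite{josz}. Section \ref{sec:app} applies them to \eqref{eq:LS} and \eqref{eq:LAV}, and Section \ref{sec:conclusion} concludes. The remaining proofs are in Section \ref{sec:appendix}.

\section{Notion of trap}\label{sec:trap}

We first recall the definitions of \cite{josz}. Let $f:S\to\R$ be continuous, with $S\subset\R^n$.

\begin{definition}
The function $f$ is \textit{global} if each of its local minima is a global minimum.
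\end{definition}

\begin{definition}
A nonempty compact set $K\subset S$ is a \textit{strict local minimum} if, for some $\epsilon>0$, we have $f(x)<f(x')$ whenever $x\in K$, $x'\in S\setminus K$ and $\|x-x'\|\leqslant\epsilon$. The function $f$ is \textit{weakly global} if each such set contains a global minimum.
\end{definition}

Weak globality is the property established for wide neural networks in \cite{lds}. It is closely related to the absence of spurious valleys \cite{vbb}; see \cite{joszli} for a comparison. Proposition 2.7 of \cite{josz} states that if global functions converge to $f$ compactly (that is, uniformly on compact sets), then $f$ is weakly global. In principle, this method of proof always applies.

\begin{proposition}[Converse of the limit theorem]\label{prop:converse}
A continuous coercive function $f:\R^n\to\R$ is weakly global if and only if it is a compact limit of global functions.
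\end{proposition}

Thus our PSPACE-completeness results describe the cost of deciding whether an objective lies in the closure of the global functions.

From now on, we call a function \textit{tame} if it is continuous and semialgebraic, with closed domain and compact sublevel sets. This covers \eqref{eq:LAV}, and \eqref{eq:LS} when $\delta<1$.

\begin{definition}
A \textit{trap} of a tame function is a connected component of a level set all of whose points are local minima. It is \textit{spurious} if its level exceeds the minimum value.
\end{definition}

\begin{proposition}\label{prop:trap}
A tame function is weakly global if and only if it has no spurious trap. A continuous path that starts in a trap, and along which the function does not increase, stays in that trap.
\end{proposition}

Whether a point is a local minimum is a local question. Whether it lies in a trap depends on a whole plateau, which may be exponentially long. This accounts for the two complexity classes in Theorem \ref{thm:LS}.

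The composition and change of variables rules of \cite{josz} transport an entire landscape. We need a rule that transports only its spurious part.

\begin{definition}\label{def:reproduce}
Let $f:\R^n\to\R$ and $h:T\to\R$ be tame, let $U\subset T$, and let $L$ be the set of local minima of $h$ that lie in $U$. We say that $f$ \textit{reproduces} $(h,U)$ if there are a closed set $\Sigma\subset\R^n$ and a continuous map $\pi:\Sigma\to T$ such that:
\begin{enumerate}
\item $f=c_0+c_1\,h\circ\pi$ on $\Sigma$, for constants $c_0$ and $c_1>0$;
\item $L\subset\pi(\Sigma)$, and the set of spurious local minima of $f$ is $\pi^{-1}(L)$;
\item for each $x\in\pi^{-1}(L)$, the map $\pi$ sends neighborhoods of $x$ in $\Sigma$ to neighborhoods of $\pi(x)$ in $T$, and $\Sigma$ contains all $x'$ near $x$ with $f(x')=f(x)$.
\end{enumerate}
\end{definition}

\begin{proposition}[Transfer]\label{prop:transfer}
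Suppose that $f$ reproduces $(h,U)$. Then $f$ is global if and only if $h$ has no local minimum in $U$. It is weakly global if and only if no trap of $h$ is contained in $U$.
\end{proposition}

We close this section with the upper bounds.

\begin{proposition}\label{prop:upper}
For \eqref{eq:LS} with $\delta<1$ and for \eqref{eq:LAV}, deciding globality is in $\forall\exists\R$, and deciding weak globality is in PSPACE.
\end{proposition}

\section{Application to matrix recovery}\label{sec:app}

We reduce from two problems. The first is to decide a sentence
\begin{equation}\label{eq:sentence}
\forall\xi\in[0,1]^k\quad\exists\zeta\in[0,1]^l\quad P(\xi,\zeta)=0,
\end{equation}
where $P$ is an integer polynomial of degree bounded by an absolute constant. This is $\forall\exists\R$-complete \cite{ss}.

The second is combinatorial. A \textit{puzzle} is a graph whose vertices are partitioned into groups, with no edge inside a group and at most one marked vertex. A \textit{state} selects one vertex from each group, with no two selected vertices adjacent. A \textit{move} passes from one state to another by changing the selection in one group. The puzzle is \textit{open} if from every state a sequence of moves leads to a state containing the marked vertex.

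\begin{lemma}\label{lemma:puzzle}
Deciding whether a puzzle is open is PSPACE-hard. Deciding whether it has a state is NP-hard.
\end{lemma}

We begin with least squares. Let $n=2r+m$ and $M=\operatorname{diag}(I_r,0)$, and consider the following quadratic form on the space $\mathbb S^n$ of symmetric matrices:
$$Q_0(D):=\frac1r\|D\|^2-\frac1{3r^2}\langle I-2M,D\rangle^2 .$$
Forms of this kind underlie the sharp counterexamples in \cite{zjsl,z22,mz}. Bounding $|\langle I-2M,D\rangle|$ by the nuclear norm of $D$ gives
\begin{equation}\label{eq:Q0}
\tfrac13\|D\|^2\leqslant rQ_0(D)\leqslant\|D\|^2\qquad\text{if }\operatorname{rank}D\leqslant2r .
\end{equation}
Hence $\frac{3r}2Q_0$ sits at the threshold $\delta=1/2$. The next proposition shows that arbitrarily small perturbations of it reproduce essentially any factorized quadratic problem.

\begin{proposition}\label{prop:LS}
Let $\Lambda$ be an affine function on $\mathbb S^m$. Let $E$ be a polynomial of degree two on $\mathbb S^m$ whose quadratic part satisfies
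\begin{equation}\label{eq:growth}
E_2(Z)\geqslant(\tr Z)^2/m\qquad\text{for all }Z\succcurlyeq0 .
\end{equation}
On $\R^{m\times r}$, define
\begin{equation}\label{eq:hU}
h(V):=E(VV^T),\qquad U:=\{V\mid(E+\Lambda)(VV^T)<0\}.
\end{equation}
Given $\eta>0$, one can compute a rational quadratic form $Q$ with $r|Q(D)-Q_0(D)|\leqslant\eta\|D\|^2$ on $\mathbb S^n$ such that $f(X):=Q(XX^T-M)$ reproduces $(h,U)$. The time is polynomial in $r$ and in the size of $E$, $\Lambda$ and $\eta$.
\end{proposition}

\begin{lemma}\label{lemma:LS}
From a puzzle, or from a sentence \eqref{eq:sentence}, one can compute in polynomial time functions $E$ and $\Lambda$ as above such that, for $r=1$ and for all $r\geqslant m$, respectively:
\begin{enumerate}
\item the puzzle is open if and only if no trap of $h$ is contained in $U$;
\item the sentence is true if and only if $h$ has no local minimum in $U$.
\end{enumerate}
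\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:LS}]
In view of the preceding results, it remains to put $f$ in the form \eqref{eq:LS}. A positive definite rational quadratic form can be written in polynomial time as a sum of squares of rational linear forms. To do so, diagonalize it, write each coefficient $p/q$ as $pq/q^2$, and expand $pq$ in binary.

Take $r=2m$ and $\eta=2^{-n-1}$. The eigenvalues of $rQ_0$ on $\mathbb S^n$ are $1$ and $1-n/(3r)=1/6$, so $Q$ is positive definite. By \eqref{eq:Q0}, the form $\frac{3r}2Q$ has $\delta\leqslant1/2+2^{-n}$.

Now take $r=1$. Let $D_*$ be $D$ without its first row and column, and let $d$ be the first column of $D$ without its first entry. Adding $\frac23((\tr D_*)^2-\|D_*\|^2)$ to $Q$ leaves $f$ unchanged, because $D_*$ has rank at most one when $D=xx^T-M$. This turns $3Q_0$ into the positive definite form
$$\|D\|^2+4\|d\|^2+(\tr D)^2 .$$
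The number $\|d\|^2=(D^2)_{11}-D_{11}^2$ is the variance of a distribution on the spectrum of $D$. If $D$ has eigenvalues $\lambda_1,\lambda_2,0,\ldots,0$ with $|\lambda_1|\geqslant|\lambda_2|$, then
$$4\|d\|^2+(\tr D)^2\leqslant\max\{(\lambda_1-\lambda_2)^2,\lambda_1^2\}+(\lambda_1+\lambda_2)^2\leqslant\tfrac{3+\sqrt5}2\|D\|^2 .$$
Since $(5+\sqrt5)/2<1.57/0.43$, a small constant $\eta$ and a rescaling give $\delta\leqslant0.57$.
\end{proof}

We turn to \eqref{eq:LAV}. After changing the signs of coordinates, we may take $y=\one$. Let
$$\bar M:=(M+M^T)/2=\one\one^T-A,\qquad\Delta:=2n^{1/4}.$$
With scattered errors, $A$ is symmetric with entries in $\{0,1,2\}$ and row sums at most $\Delta$. Moreover,
\begin{equation}\label{eq:hinge}
f(x)=n^2-x^T\bar Mx+2\sum_{i,j}(M_{ij}x_ix_j-1)_+ .
\end{equation}
The last sum vanishes on $[-1,1]^n$. In the noiseless case, the reduction to this box was proposed in \cite{josz} and proved in \cite{gs,jl}. The next lemma shows that it survives the errors. Call an index $i$ \textit{firm} at $x$ if $|x_i|=1$ and $x_i(\bar Mx)_i>0$.

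\begin{lemma}\label{lemma:box}
Let $n\geqslant n_0$ and let $M$ have scattered errors. Every local minimum $x$ of $f$ lies in $[-1,1]^n$. All but at most $2\Delta$ indices are firm at $x$, including every $i$ with $M_{ii}=1$. Either $x=\pm\one$, or $|\one^Tx|\leqslant\Delta$ and $x$ is spurious.
\end{lemma}

With slightly more than $n/2$ errors, the objective can reproduce any Ising model with couplings in $\{-1,0,1\}$.

\begin{proposition}\label{prop:LAV}
Let $h(u):=\sum_{a<b}W_{ab}u_au_b$ on $[-1,1]^m$, where $W_{ab}=W_{ba}\in\{-1,0,1\}$. Let $\mathcal X$ be a set of indices with $W_{ab}=0$ for $a,b\in\mathcal X$, and let
$$U:=\{u\mid\partial_ah(u)\neq0\text{ for all }a\in\mathcal X\}.$$
One can compute in polynomial time a matrix $M$ of size $n\geqslant n_0$, with at most $n/2+\sqrt n$ scattered errors, such that \eqref{eq:LAV} reproduces $(h,U)$.
\end{proposition}

\begin{lemma}\label{lemma:LAV}
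From a puzzle, one can compute in polynomial time a pair $(h,U)$ as in Proposition \ref{prop:LAV} with either one of the following properties:
\begin{enumerate}
\item the puzzle is open if and only if no trap of $h$ is contained in $U$;
\item the puzzle has a state if and only if $h$ has a local minimum in $U$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:LAV}]
As $f$ is even and coercive, Lemma \ref{lemma:box} identifies its global minima. Let $k\leqslant n/2-\sqrt n$ and let $x$ be a local minimum, with $\one^Tx\geqslant0$ by symmetry. A firm index with $x_i=-1$ satisfies $(Ax)_i>\one^Tx\geqslant0$, so an error links it to a positive coordinate. There are therefore at most $k$ such indices. For large $n$,
$$\one^Tx\geqslant n-2k-4\Delta>\Delta,$$
and so $x=\one$. The second statement follows from Lemmas \ref{lemma:puzzle} and \ref{lemma:LAV} together with Propositions \ref{prop:transfer}, \ref{prop:upper} and \ref{prop:LAV}.
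\end{proof}

\section{Conclusion}\label{sec:conclusion}

Both basic objectives of matrix recovery pass abruptly from a regime in which every landscape is benign to one in which a landscape can simulate any polynomial-space computation. The transition occurs at restricted isometry constant $1/2$ for least squares, and at $n/2$ scattered sign errors for the $\ell_1$ norm. Beyond it, every weakly global instance is still a limit of global functions, but in general this has no short certificate unless $\mathrm{NP}=\mathrm{PSPACE}$.

These are worst-case statements, and they leave room for guarantees on random data. We have not located the onset of hardness for rank-one least squares within $[1/2,0.57]$. For globality of \eqref{eq:LAV}, our lower and upper bounds do not match.

\section{Appendix}\label{sec:appendix}

\subsection{Proof of Proposition \ref{prop:converse}}

($\Longleftarrow$) This is \cite[Proposition 2.7]{josz}.

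($\Longrightarrow$) Assume that $\min f=0$. Let $C$ be a connected component of a set $\{f<c\}$. It is open and bounded, and $f=c$ on its boundary. The minimizers of $f$ on $C$ therefore form a strict local minimum, so $C$ contains a zero of $f$.

Let $d_k(x)$ be the infimum of $\int e^{kf}\,ds$ over the rectifiable paths from $x$ to $\{f=0\}$. This function is locally Lipschitz and vanishes exactly on $\{f=0\}$. If $0<\rho<\operatorname{dist}(x,\{f=0\})$, every such path meets the sphere of radius $\rho$ about $x$. The minimum of $d_k$ on that sphere is thus at most $d_k(x)-\rho$. Consequently $f_k:=k^{-1}\log(1+d_k)$ is global.

Fix a compact set $K$ and $\eta>0$. Choose $\rho$ such that $f$ varies by at most $\eta$ on each ball of radius $\rho$ centered in $K$. If $x\in K$ and $f(x)>\eta$, then $d_k(x)\geqslant\rho e^{k(f(x)-\eta)}$.

For an upper bound, cover $K$ by finitely many of these balls. Join each center $x_i$ to $\{f=0\}$ by a polygonal path within $\{f<f(x_i)+\eta\}$. This gives $d_k\leqslant C_\eta e^{k(f+2\eta)}$ on $K$, with $C_\eta$ independent of $k$. Hence $\limsup_k\max_K|f_k-f|\leqslant2\eta$.

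\subsection{Proof of Proposition \ref{prop:trap}}

A level set of a tame function $f$ has finitely many components. A trap $K$ at level $c$ is therefore compact, and it has a neighborhood on which $f>c$ outside $K$. It is thus a strict local minimum and a component of $\{f\leqslant c\}$. This proves the claim about paths and one direction of the equivalence.

Conversely, let $K$ be a strict local minimum containing no global minimum. The minimizers of $f$ on $K$ are local minima, and they form an open and closed subset of their level set. Each component of this subset is a spurious trap.

\subsection{Proof of Proposition \ref{prop:transfer}}

The first claim is immediate. Let $K$ be a spurious trap of $f$, so that $K\subset\pi^{-1}(L)$. Then $\pi(K)$ is compact, connected and contained in $L$. By conditions 1 and 3, it is open in its level set of $h$. It is therefore a trap contained in $U$.

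Conversely, let $K'\subset U$ be a trap of $h$. The set $\pi^{-1}(K')$ is nonempty and closed, and it consists of spurious local minima of $f$. By conditions 1 and 3, it is open in its level set. Its components are spurious traps.

\subsection{Proof of Proposition \ref{prop:upper}}

A function $f$ is global if and only if
$$\forall x,x'\ \ \forall\epsilon>0\ \ \exists x''\qquad f(x)\leqslant f(x')\quad\text{or}\quad\big(\|x''-x\|^2<\epsilon\text{ and }f(x'')<f(x)\big).$$
Absolute values are expressed by existential variables, so this is a $\forall\exists$ sentence.

For weak globality, we use the fact that the connected components of a semialgebraic set can be counted in polynomial space \cite{canny,bc}. Here the set is given as a union of systems of integer polynomial equations and inequalities of bounded degree.

Let $\mathcal C$ be the set of Clarke critical points of $f$. It contains all local minima, and $f(\mathcal C)$ is finite \cite{bdls}. Define
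\begin{align*}
\mathcal Z&:=\{(x,w,w')\mid w,w'\in\mathcal C,\ f(x)\leqslant f(w),\ f(w')\leqslant f(w)\},\\
\mathcal Z_0&:=\{(x,w,w')\in\mathcal Z\mid f(x)\leqslant f(w')\}.
\end{align*}
A component of $\mathcal Z$ is the product of a component of $\{f\leqslant c\}$ with components of $\mathcal C$ at levels $c$ and $c'\leqslant c$. Hence all components of $\mathcal Z$ meet $\mathcal Z_0$ exactly when, for every $c\in f(\mathcal C)$, all components of $\{f\leqslant c\}$ contain a global minimum. Every trap is such a component, and every such component contains a trap. The condition is therefore equivalent to weak globality.

If $\mathcal Y$ denotes the ambient space of $\mathcal Z$, the condition says that
$$(\mathcal Z\times\{0\})\cup(\mathcal Z_0\times[0,1])\cup(\mathcal Y\times\{1\})$$
is connected. For \eqref{eq:LS}, this is a union of three polynomial systems. For \eqref{eq:LAV}, we add a variable for each absolute value. We also replace $\mathcal C$ by the set of pairs $(w,\Theta)$ with
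$$(\Theta+\Theta^T)w=0,\qquad|\Theta_{ij}|\leqslant1,\qquad\Theta_{ij}(w_iw_j-M_{ij})=|w_iw_j-M_{ij}|.$$
This set projects onto $\mathcal C$, and the argument is unchanged.

\subsection{Proof of Lemma \ref{lemma:puzzle}}

\textit{From formulas to puzzles.} Consider a formula in conjunctive normal form in which no clause repeats a variable. Make a group for each variable, consisting of its two values, and a group for each clause, consisting of its literals. Join each literal to the value that falsifies it. A state is then a solution together with a true literal from each clause. This proves the second claim.

A move flips at most one variable. Conversely, if two solutions differ in one variable, then every clause has a literal that is true in both. After selecting these literals, the flip is a move. It thus suffices to prove that the following is PSPACE-hard: given a formula and a variable $\chi$, can every solution be connected by flips, through solutions, to one with $\chi=1$?

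\textit{A clocked machine.} We use a restarting clock, as in \cite{gkmp}. Fix a deterministic polynomial-space machine that decides a PSPACE-complete language, and fix an input. Define a map $F$ on bit strings that encode a configuration, a counter and a flag. The counter is long enough to exceed the running time.
\begin{itemize}
\item If the flag is up, nothing changes.
\item Otherwise, if the counter is not maximal, it is incremented and the machine makes a step. Halted and invalid configurations stay fixed.
\item Otherwise, the flag is raised if the configuration is accepting. If it is not, the configuration and the counter are reset to their initial values.
\end{itemize}
If the input is accepted, every orbit of $F$ raises the flag. If not, the orbit of the initial string never does. A circuit for $F$ can be computed in polynomial time.

\textit{The formula.} Besides $\chi$, take for each $j\in\mathbb Z/3\mathbb Z$ a string $\xi^j$, a switch $\sigma_j$, and a copy of the gates of the circuit. Impose:
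\begin{itemize}
\item $\sigma_0\vee\sigma_1\vee\sigma_2$;
\item if $\sigma_j=1$, then copy $j$ is evaluated correctly on $\xi^j$ and its output equals $\xi^{j+1}$;
\item if $\chi=1$, then $\sigma_0=1$ and the flag of $\xi^1$ is up.
\end{itemize}

Suppose that the input is accepted, and start from a solution with $\chi=0$. Turn off all switches but one, say $\sigma_j$. Then copy $j+1$ and $\xi^{j+2}$ are unconstrained. Give them their correct values, turn on $\sigma_{j+1}$, and turn off $\sigma_j$. Repeating this follows an orbit of $F$, so eventually $\chi$ can be flipped.

Suppose that the input is rejected. Call a solution \textit{stuck} if, whenever $\sigma_j=1$, the flag is down along the whole orbit of $\xi^{j+1}$. Stuck solutions exist, and they have $\chi=0$. While $\sigma_j=1$, no bit of $\xi^{j+1}$ can be flipped. When $\sigma_j$ is turned on, one of $\sigma_{j\pm1}$ is already on, and the two output strings lie on a common orbit. A raised flag is never lowered, so flips preserve stuck solutions.

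\subsection{Proof of Proposition \ref{prop:LS}}

\textit{Construction.} Split $E=E_2+E_1+E_0$ and $\Lambda=\Lambda_1+\Lambda_0$ into homogeneous parts. Choose $C\geqslant1$ such that
\begin{equation}\label{eq:C}
2|E_1(Z)|+\tfrac43(4+2|\Lambda_0|)\,|\Lambda_1(Z)|\leqslant\tfrac{2C}m\tr Z\qquad\text{for all }Z\succcurlyeq0,
\end{equation}
and then $\gamma>0$ with $\gamma^2C<1/(8r)$. Partition $D\in\mathbb S^n$ into blocks of sizes $r,r,m$, and define the linear maps
$$u:=-\frac{\tr D_{11}}r,\qquad t:=\frac{\tr D_{22}+\tr D_{33}}r,\qquad Z:=\frac{D_{33}}{\gamma^2}.$$
Let $Q(D):=\frac1r\|D\|^2-u^2-t^2+\Gamma(u,t,Z)$, where
$$\Gamma:=\frac{u^2}2+\frac23\Big(t-\frac u2+\epsilon\Lambda_1(Z)+\epsilon u\Lambda_0\Big)^2+\epsilon\big(E_2(Z)+uE_1(Z)+u^2E_0\big).$$
For $\epsilon=0$, we get $Q=\frac1r\|D\|^2-\frac13(u+t)^2=Q_0$.

We may assume that $\eta\leqslant1/(12r)$. Choose $\epsilon\in(0,1]$ so small that $r|Q-Q_0|\leqslant\eta\|D\|^2$, and that $\epsilon|\Lambda(Z)|\leqslant1/4$ for all $Z\succcurlyeq0$ with $\tr Z\leqslant C$. Suitable rational $C,\gamma,\epsilon$ can be computed in polynomial time. By \eqref{eq:Q0},
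\begin{equation}\label{eq:Q}
\tfrac14\|D\|^2\leqslant rQ(D)\leqslant2\|D\|^2\qquad\text{if }\operatorname{rank}D\leqslant2r .
\end{equation}
In particular, $f$ is tame with minimum value $0$.

Write the row blocks of $X$ as $X_1$, $X_2$ and $\gamma V$. For $D=XX^T-M$, we have
$$u=1-\|X_1\|^2/r,\qquad Z=VV^T,\qquad b:=\|X\|^2/r=1-u+t.$$
Expanding $\|D\|^2=\|X^TX\|^2-2\|X_1\|^2+r$ gives
\begin{equation}\label{eq:split}
f(X)=\frac1r\|X^TX-bI\|^2+g(u,t,Z),\qquad g:=2(1-u)t+\Gamma .
\end{equation}
The first term is the excess of the frame potential \cite{bf}. Also,
\begin{equation}\label{eq:face}
g(1,t,Z)=\tfrac12+\tfrac23\big(t-\tfrac12+\epsilon\Lambda(Z)\big)^2+\epsilon E(Z).
\end{equation}
Define
$$\Sigma:=\{X\mid X_1=0,\ X^TX=tI,\ t=\tfrac12-\epsilon\Lambda(VV^T)\},\qquad\pi(X):=V.$$
Then $f=\frac12+\epsilon\,h\circ\pi$ on $\Sigma$. In Steps 1 to 4, $X$ denotes a spurious local minimum of $f$.

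\textit{Step 1: $1/(8r)\leqslant b\leqslant3$.} The function $f$ decreases along the segment from $0$ to a global minimum, so $Y:=XX^T\neq0$. Stationarity under scaling gives $Q(Y)=Q(Y,M)$, where $Q(\cdot,\cdot)$ is the associated bilinear form. By \eqref{eq:Q}, the Cauchy--Schwarz inequality holds on the span of $Y$ and $M$. Thus $Q(Y)\leqslant Q(M)\leqslant2$, and $b\leqslant\|Y\|/\sqrt r\leqslant\sqrt8$.

Next, $Q_0(Y,M)=\frac23(1-u)+\frac13t\geqslant b/3$ and $\|Y\|\leqslant rb$. Hence
$$b/4\leqslant Q(Y,M)=Q(Y)\leqslant2rb^2 .$$

\textit{Step 2: $\tr Z\leqslant C$.} The value of $f$ depends on $X_1$ and $X_2$ only through $S_i:=X_i^TX_i$. We have $X_i=O_iS_i^{1/2}$ with $O_i$ orthogonal. Hence $(S_1,S_2,V)$ is a local minimum subject only to $S_1,S_2\succcurlyeq0$.

For $s\in[0,1]$, replace $V$ by $\sqrt sV$ and $S_2$ by $S_2+(1-s)\gamma^2V^TV$. This fixes $X^TX$, $u$ and $t$. Differentiating at $s=1$ gives
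$$2E_2(Z)+uE_1(Z)+\tfrac43\big(t-\tfrac u2+\epsilon u\Lambda_0\big)\Lambda_1(Z)+\tfrac43\epsilon\Lambda_1(Z)^2\leqslant0 .$$
By Step 1, $|u|\leqslant2$ and $0\leqslant t\leqslant3$. The claim follows from \eqref{eq:growth} and \eqref{eq:C}.

\textit{Step 3: reduction to $g$.} By Steps 1 and 2, the matrix $S:=bI-\gamma^2V^TV$ is positive definite. Its trace is $\tr S_1+\tr S_2$. Move each $S_i$ linearly towards $(\tr S_i/\tr S)S$. This fixes $u,t,Z$ and shrinks $X^TX-bI=S_1+S_2-S$ linearly to zero. By \eqref{eq:split}, we must have $X^TX=bI$.

We claim that $(u,t,V)$ is a local minimum of $g$ subject to
\begin{equation}\label{eq:constraints}
u\leqslant1,\qquad rt\geqslant\gamma^2\|V\|^2 .
\end{equation}
Let $(u',t',V')$ be a nearby feasible point, and let $S':=(1-u'+t')I-\gamma^2V'^TV'$. Then $0\leqslant r(1-u')\leqslant\tr S'$. Write $S_1=S^{1/2}PS^{1/2}$ with $0\preccurlyeq P\preccurlyeq I$. Moving $P$ slightly towards $0$ or towards $I$ gives $P'$ with $\tr(S'P')=r(1-u')$. Note that no decrease is needed if $P=0$, and no increase if $P=I$. The matrices $S_1':=S'^{1/2}P'S'^{1/2}$ and $S_2':=S'-S_1'$ are positive semidefinite and close to $S_1$ and $S_2$. They realize $(u',t',V')$ with a vanishing first term in \eqref{eq:split}. This proves the claim.

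\textit{Step 4: $X\in\pi^{-1}(L)$.} Consider
$$\psi(s):=g(su,st,sZ)=2st+s^2(\Gamma-2ut).$$
The constraints \eqref{eq:constraints} hold for $s\in[0,1]$, and also for $s$ slightly above $1$ if $u<1$. We have $\psi(0)=0<\psi(1)$ and $\psi'(0)\geqslant0$. If $\psi'(1)\geqslant0$, the quadratic $\psi$ would be strictly increasing on $[0,1]$, contrary to Step 3. Thus $\psi'(1)<0$, which forces $u=1$ and then reads $\Gamma<t$.

Now $X_1=0$ and $rt=rb\geqslant1/8>\gamma^2\|V\|^2$, so $t$ and $V$ are locally unconstrained. By \eqref{eq:face}, $t=\frac12-\epsilon\Lambda(Z)$ and $V$ is a local minimum of $h$. The inequality $\Gamma<t$ becomes $E(Z)+\Lambda(Z)<0$.

\textit{Step 5: the converse.} Let $V\in L$. Stationarity under scaling gives $2E_2(Z)+E_1(Z)=0$, so $\tr Z\leqslant C$. Hence $t:=\frac12-\epsilon\Lambda(Z)\geqslant1/4>\gamma^2C$. The points of $\Sigma$ above $V$, and above all nearby matrices, are given by
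$$X_2=O(tI-\gamma^2V^TV)^{1/2}$$
with $O$ orthogonal. In particular they exist, and $\pi$ is open at each of them.

At such a point above $V$, we have $\partial_t\Gamma=0$ and $\langle Z,\nabla_Z\Gamma\rangle=0$. Euler's identity gives $\partial_u\Gamma=2\Gamma$, so that
$$\partial_ug=2(\Gamma-t)=2\epsilon(E+\Lambda)(Z)<0 .$$
For some $c>0$, all nearby points $X'$ therefore satisfy
$$f(X')\geqslant\tfrac1r\|X'^TX'-b'I\|^2+c(1-u')+g(1,t',Z').$$
By \eqref{eq:face}, the right-hand side is at least $\frac12+\epsilon h(V)$, with equality only if $X'\in\Sigma$. The point is thus a local minimum, and it is spurious because $X_1=0$. This completes the verification of Definition \ref{def:reproduce}.

\subsection{Proof of Lemma \ref{lemma:LS}}

\textit{Statement 1.} Let the puzzle have $m$ vertices. Put $p_i:=Z_{ii}$, and $p_G:=\sum_{i\in G}p_i$ for each group $G$. Define
$$E:=\sum_G(p_G-1)^2+\sum_{\text{edges }ij}p_ip_j,\qquad\Lambda:=\sum_{i\text{ marked}}p_i-\frac12 .$$
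Then \eqref{eq:growth} holds. Any continuous path of vectors $p\geqslant0$ lifts to a path of matrices $V$ by rescaling rows.

Suppose that the puzzle is open and that a trap is contained in $U$. We follow a nonincreasing path from this trap. By Proposition \ref{prop:trap}, it stays in $U$, where $E<1/2$. When $p_G$ and the other groups are fixed, $E$ is affine in $(p_i)_{i\in G}$. We can thus concentrate each group on one vertex. No two of these vertices are adjacent, because
$$(p-1)^2+(q-1)^2+pq\geqslant2/3\qquad\text{for all }p,q.$$
Moving their masses to $1$ yields a state, with $E=0$. Each move of the puzzle is carried out at level $0$ by transferring mass within a group. We eventually reach a point with $\Lambda=1/2$, outside $U$. This is a contradiction.

Suppose now that some state cannot reach the marked vertex. The set $\{p\geqslant0\mid E=0\}$ is a union of faces of a product of simplices, whose vertices are the states and whose edges are the moves. The marked coordinate therefore vanishes on the component containing our state. Any component of $\{h=0\}$ above it is a trap on which $E+\Lambda=-1/2$.

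\textit{Statement 2.} We first homogenize \eqref{eq:sentence}. Substitute $\xi_i=4s_i^2(1-s_i^2)$ and $\zeta_j=s_{k+j}^2$ in $P$. Introduce a variable $z_0$, and a variable $s_\alpha$ for each further nonconstant monomial in $s_1,\ldots,s_{k+l}$ up to the resulting degree. Define these monomials by equations of the form $s_\alpha z_0=s_\beta s_{\beta'}$. The equation $P=0$ becomes linear in $z_0$ and the $s_\alpha$, and we multiply it by $z_0$. Finally, give every $s_\alpha$ a companion $c_\alpha$ with $s_\alpha^2+c_\alpha^2=z_0^2$.

Let $z$ collect these variables, and write the equations as $q_j(z)=0$ with quadratic forms $q_j$. Every nonzero solution has $z_0\neq0$. For $w=(w_0,\ldots,w_k)$ and $1\leqslant i\leqslant k$, put $B_i(w,z):=w_0s_i-w_ic_i$. If $w_0\neq0$, then the system
\begin{equation}\label{eq:system}
q_j(z)=0\ \text{ for all }j,\qquad B_i(w,z)=0\ \text{ for all }i
\end{equation}
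has a nonzero solution exactly when $P(\xi(w),\cdot)$ has a zero in $[0,1]^l$, where
$$\xi_i(w):=\frac{4w_0^2w_i^2}{(w_0^2+w_i^2)^2}\in[0,1].$$
Every point of $[0,1]^k$ equals $\xi(w)$ for a unit vector $w$ with $w_0^2\geqslant1/(k+1)$.

With one more variable $\tau$, consider the quartic form
$$\Phi(w,z,\tau):=\sum_iB_i(w,z)^2+\sum_jq_j(z)^2+(w_0\tau-\|z\|^2)^2-\tau^4 .$$
We claim that its local minima on the unit sphere with $w_0\neq0$ are exactly the points $(w,0,0)$ for which \eqref{eq:system} has no nonzero solution.

If $z\neq0$ is a solution, then $\Phi(w,sz,s^2\|z\|^2/w_0)<0$ for $s\neq0$, so $(w,0,0)$ is not a local minimum. If there is no such solution, then by compactness the two sums in $\Phi$ total at least $c\|z\|^4$ near $(w,0,0)$, for some $c>0$. Together with the third term, they total at least $c'\tau^2$ with $c'>0$. Hence $\Phi\geqslant0$ near $(w,0,0)$.

It remains to exclude a local minimum with $w_0\neq0$ and $(z,\tau)\neq0$. Let $\phi$ be its value. The polynomial
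$$R(\lambda):=\Phi(w,\sqrt\lambda z,\lambda\tau)-\phi\,(\|w\|^2+\lambda\|z\|^2+\lambda^2\tau^2)^2$$
vanishes at $1$ and is nonnegative nearby, so $1$ is a multiple root. Its first term has the form $a_1\lambda+a_2\lambda^2-\tau^4\lambda^4$ with $a_1,a_2\geqslant0$, and is not identically zero. Since $R(0)=-\phi\|w\|^4$, it follows that $R\not\equiv0$. We apply Descartes' rule of signs.
\begin{itemize}
\item If $\phi\leqslant0$, all coefficients of degree at most three are nonnegative. There is at most one sign change, which excludes a multiple positive root.
\item If $\phi>0$, then $R(0)<0$ and the coefficients of degrees three and four are nonpositive. There are at most two sign changes, so $1$ is the only positive root. Then $R<0$ on $(0,1)$, a contradiction.
\end{itemize}
This proves the claim.

Let $m$ be the number of variables of $\Phi$, and let $\theta:=1/(4k+4)$. After scaling $\Phi$ by a positive constant, choose a quadratic form $\tilde\Phi$ on $\mathbb S^m$ with $\tilde\Phi(vv^T)=\Phi(v)$ and $|\tilde\Phi(Z)|\leqslant\theta\|Z\|^2$. Define
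$$E(Z):=(\tr Z-1)^2+(\tr Z)^2-\|Z\|^2+\tilde\Phi(Z),\qquad\Lambda(Z):=2\theta-Z_{00},$$
where the index $0$ corresponds to $w_0$. Then \eqref{eq:growth} holds.

Let $V\in U$ be a local minimum of $h$, and let $Z=VV^T$. If $r\geqslant m$, then $V=Z^{1/2}O$ with $OO^T=I$, so $Z$ is a local minimum of $E$ on the semidefinite cone. As $E$ is strictly concave on slices of constant trace, $Z$ has rank at most one. This also holds if $r=1$. Since $0\notin U$, we have $Z=\rho vv^T$ with $\rho>0$ and $\|v\|=1$, and
$$E(Z)=(\rho-1)^2+\rho^2\Phi(v)\geqslant-\theta/(1-\theta)\geqslant-2\theta .$$
Thus $v$ is a local minimum of $\Phi$ on the sphere, and $E+\Lambda<0$ forces $w_0\neq0$. By the claim, the sentence is false.

Conversely, if the sentence is false, there is a unit vector $v=(w,0,0)$ with $w_0^2>2\theta$ near which $\Phi\geqslant0$. Then $E(vv^T)=0$ and $\Lambda(vv^T)<0$. Write a nearby $Z\succcurlyeq0$ as $\rho v'v'^T+Z'$, where $(\rho,v')$ is its leading eigenpair. We have
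$$(\tr Z)^2-\|Z\|^2\geqslant2\rho\tr Z',\qquad\tilde\Phi(Z)\geqslant\rho^2\Phi(v')-3\theta\tr Z'.$$
Hence $E(Z)\geqslant0$, and any $V$ with $VV^T=vv^T$ is a local minimum of $h$ in $U$.

\subsection{Proof of Lemma \ref{lemma:box}}

Let $x$ be a local minimum. Put $R:=\max\{1,\|x\|_\infty\}$, $z:=Rx$ and $P:=\{i\mid|z_i|\leqslant1\}$. Firmness will refer to $z$.

\textit{Step 1: the small coordinates.} As long as we vary only coordinates in $P$, within $|z_i|\leqslant1$, the products that change stay in $[-1,1]$. Then $f$ equals $-x^T\bar Mx$ up to a constant. For $i\in P$, it follows that
$$\mu_i:=z_i(\bar Mz)_i\geqslant0,$$
and that $(\bar Mz)_i=0$ unless $i$ is firm.

Let $K\subset P$ be a set of indices that are not firm, with either $z_K\leqslant0$ or $z_K>0$. These coordinates can be moved by a common amount with no first-order change. Hence
$$0\geqslant\sum_{i,j\in K}\bar M_{ij}\geqslant|K|^2-\Delta|K|.$$
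So at most $2\Delta$ indices of $P$ are not firm. Taking $K=\{i\}$ shows that each of them has $M_{ii}=-1$.

\textit{Step 2: two variations when $R>1$.} Suppose that $R>1$. Let $B:=\{i\mid|x_i|=R\}$, and let $I$ be the set of indices outside $P\cup B$. Put
$$T_B:=\sum_{i\in B}|z_i|,\qquad T_I:=\sum_{i\in I}|z_i|,\qquad T:=T_B+T_I,\qquad\ell_P:=\sum_{i\in P}z_i.$$
For $q\in B$, let $\sigma_q$ be the sign of $x_q$. We have $|x_qx_j|>1$ exactly when $j\notin P$. Shrinking $|x_q|$ cannot decrease $f$, which gives
\begin{equation}\label{eq:nu}
0\leqslant\nu_q:=\sigma_q\sum_{j\in P}\bar M_{qj}z_j-T\leqslant\sigma_q\ell_P+\Delta-T .
\end{equation}

Next, multiply $x_P$ by $s$ and divide $x_B$ by $s$. A similar rescaling is used for rectangular sign matrices in \cite{gv}. For $s$ near $1$,
$$R^2f=\text{constant}-\alpha s^2-2\beta s+2T_BT_I/s+T_B^2/s^2,$$
where $\alpha:=z_P^T\bar M_{PP}z_P$ and $\beta:=z_P^T\bar M_{PI}z_I$. The optimality conditions of first and second order give
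\begin{equation}\label{eq:scaling}
\alpha+\beta+T_BT=0,\qquad\alpha\leqslant3T_BT.
\end{equation}
The equality implies that
\begin{equation}\label{eq:balance}
\sum_{i\in P}\mu_i=\alpha+\beta+z_P^T\bar M_{PB}z_B=\sum_{q\in B}|z_q|\,\nu_q .
\end{equation}
We show that the two sides have different orders of magnitude.

\textit{Step 3: the left-hand side is at least $n/3$.} Let $H:=|\ell_P|+\Delta$. Then $T\leqslant H$ by \eqref{eq:nu}. Also $\alpha\geqslant\ell_P^2-n\Delta$ and $\beta\geqslant-HT_I\geqslant-H^2$. The two relations in \eqref{eq:scaling} give, in turn,
$$T_BT\leqslant n\Delta+2\Delta H,\qquad\ell_P^2\leqslant4n\Delta+6\Delta H.$$
Thus $H=O(\sqrt{n\Delta})$. At most $T$ indices lie outside $P$, so only $O(\sqrt{n\Delta})$ indices are not firm.

Call $i$ \textit{regular} if $i$ and all $j$ with $A_{ij}\neq0$ are firm. All but $O(\Delta\sqrt{n\Delta})=O(n^{7/8})$ indices are regular. Since $\ell_P=o(n)$, there are at least $n/3$ regular indices of each sign when $n$ is large. Let $\ell:=\one^Tz$. For regular $i,j$ with $z_i=1$ and $z_j=-1$,
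$$\mu_i=\ell-(Az)_i>0,\qquad\mu_j=(Az)_j-\ell>0.$$
Both $(Az)_i$ and $(Az)_j$ are integers in $[-\Delta,\Delta]$. Therefore $|\ell|<\Delta$ and $\mu_i+\mu_j\geqslant1$. Summing over disjoint pairs proves the bound.

\textit{Step 4: the right-hand side is at most $2\Delta^2$.} We claim that $\nu_q+2T_B\leqslant2\Delta$ for all $q\in B$. If both signs occur in $B$, this follows by adding \eqref{eq:nu} for $q$ and for an index of the opposite sign. Otherwise,
$$\Delta>\sigma_q\ell\geqslant\sigma_q\ell_P-T+2T_B\geqslant\nu_q-\Delta+2T_B.$$
Hence $\nu_q\leqslant2\Delta$ and $T_B\leqslant\Delta$. Now \eqref{eq:balance} gives $n/3\leqslant2\Delta^2=8\sqrt n$, which is false for large $n$. We conclude that $R=1$.

\textit{Step 5: the alternative.} If $|\one^Tx|>\Delta$, then every $(\bar Mx)_i$ is nonzero with the sign of $\one^Tx$, and Step 1 gives $x=\pm\one$. Otherwise, $f(x)\geqslant n^2-\Delta^2-n\Delta>n\Delta\geqslant f(\one)$.

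\subsection{Proof of Proposition \ref{prop:LAV}}

\textit{Construction.} Let $N:=\max\{200m^4,n_0\}$ and $n:=2m+2N$. Arrange the coordinates into $m$ \textit{core} pairs and $N$ \textit{outer} pairs. Define $\bar M$ by its $2\times2$ blocks:
\begin{itemize}
\item the diagonal block of a core pair $a\notin\mathcal X$ has all entries $-1$;
\item the block between distinct core pairs $a,b$, not both in $\mathcal X$, is $-W_{ab}\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$;
\item the diagonal block of an outer pair is the identity;
\item all other entries equal $1$.
\end{itemize}
Each zero of $\bar M$ is off the diagonal, and we realize it by taking $\{M_{ij},M_{ji}\}=\{1,-1\}$. There are at most $N+4m^2\leqslant n/2+\sqrt n$ errors, with at most $2m\leqslant n^{1/4}$ in any row or column.

Write the core pair $a$ as $(s_a+u_a,s_a-u_a)$. It lies in $[-1,1]^2$ exactly when $|s_a|+|u_a|\leqslant1$. Let $\ell_1$, $\ell_2$ and $\ell_3$ be the sums of the coordinates in the core pairs outside $\mathcal X$, in the core pairs of $\mathcal X$, and in the outer pairs. On $[-1,1]^n$, formula \eqref{eq:hinge} becomes
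\begin{equation}\label{eq:ising}
f(x)=n^2+8h(u)+4\sum_{a\notin\mathcal X}s_a^2-(\ell_2+\ell_3)^2-2\ell_1\ell_3+2\sum_{\text{outer }\{i,i'\}}x_ix_{i'} .
\end{equation}
Let $\Sigma$ consist of the points of the box with $s=0$ and with every outer pair equal to $\pm(1,-1)$. Let $\pi(x):=u$. This map is open and onto, and $f=n^2-2N+8\,h\circ\pi$ on $\Sigma$.

\textit{Spurious local minima lie in $\pi^{-1}(L)$.} Let $x$ be one, and let $\ell:=\one^Tx$. By Lemma \ref{lemma:box}, $x$ lies in the box and $|\ell|\leqslant\Delta$. Moreover, all indices of the outer pairs and of the pairs in $\mathcal X$ are firm.

For an outer pair $\{i,i'\}$, we have $(\bar Mx)_i=\ell-x_{i'}$. Firmness thus requires $|\ell|<1$ if $x_i=-x_{i'}$, and $x_i\ell>1$ if $x_i=x_{i'}$. If the second case occurred, every outer coordinate would have the sign of $\ell$, and then $|\ell|\geqslant2N-2m>\Delta$. Hence all outer pairs equal $\pm(1,-1)$, so $\ell_3=0$ and $|\ell|<1$.

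Decreasing $|s_a|$ keeps $x$ in the box, so \eqref{eq:ising} gives $s_a=0$ for $a\notin\mathcal X$. Then $\ell=\ell_2$ is an integer, and it must be zero. The two entries of $\bar Mx$ on a pair $a\in\mathcal X$ are now $-2\partial_ah(u)$ and $2\partial_ah(u)$. Firmness gives $\partial_ah(u)\neq0$ and $s_a=0$. Thus $x\in\Sigma$, and $u$ is a local minimum of $h$ in $U$.

\textit{Points of $\pi^{-1}(L)$ are spurious local minima.} Let $x^*\in\Sigma$ lie above $u^*\in L$, and let $x$ be close to $x^*$. For an outer index $i$, we have $(\bar Mx^*)_i=x_i^*$. If $|x_i|>1$, the quadratic part of \eqref{eq:hinge} has slope close to $-2$ in $|x_i|$. The term $2(x_i^2-1)_+$ has slope at least $4$, and the other terms are nondecreasing in $|x_i|$. Projecting $x_i$ onto $[-1,1]$ therefore strictly decreases $f$. We may thus assume that $\epsilon_i:=1-|x_i|\geqslant0$ for all outer indices. Let $\omega$ be the sum of these $\epsilon_i$.

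Let $\hat x$ be the projection of $x$ onto the box, and let $\rho:=\|x-\hat x\|_\infty$. Near $x^*$, the core entries of $\bar Mx$ are bounded by $2m+1$. The quadratic parts at $x$ and $\hat x$ hence differ by at most $12m^2\rho$. If $|x_q|=1+\rho$, then $x_qx_j-1\geqslant\rho-2\epsilon_j$ for the $N$ outer coordinates $x_j$ with the same sign as $x_q$. Since $2t_+\geqslant t/8$ for all real $t$,
\begin{equation}\label{eq:outside}
f(x)\geqslant f(\hat x)+(N/8-12m^2)\rho-\omega/4 .
\end{equation}
This also holds trivially when $\rho=0$.

We now evaluate \eqref{eq:ising} at $\hat x$. Its last term is at least $-2N+\omega$, and $|\ell_3|\leqslant\omega$. Let $\omega':=\sum_{a\in\mathcal X}(1-|u_a|)$, so that $|\ell_2|\leqslant2\omega'$. For $a\in\mathcal X$, the derivative $\partial_ah(u^*)$ is nonzero, and therefore $u_a^*=-\operatorname{sign}\partial_ah(u^*)$. Resetting these coordinates to $u_a^*$ and using the local minimality of $u^*$ gives $h(u)\geqslant h(u^*)+c\,\omega'$ with $c>0$. The terms $(\ell_2+\ell_3)^2$ and $\ell_1\ell_3$ are $o(\omega+\omega')$. Together with \eqref{eq:outside}, this yields
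$$f(x)\geqslant f(x^*)+c'(\rho+\omega+\omega')+4\sum_{a\notin\mathcal X}s_a^2$$
for some $c'>0$. Thus $x^*$ is a local minimum, and all nearby points with the same value lie in $\Sigma$. It is spurious by Lemma \ref{lemma:box}.

\subsection{Proof of Lemma \ref{lemma:LAV}}

Take a variable $v_i\in[0,1]$ for each vertex of the puzzle, and a variable $e_G\in[0,1]$ for each group. Write $i\sim j$ if $i\neq j$ are adjacent or belong to the same group. Let $L_G(v)$ be the sum of the $v_i$ over the unmarked vertices of $G$. For $\mu\in\{1/2,1\}$, define
$$\mathcal E(v,e):=-\mu\sum_iv_i+\sum_{i<j,\ i\sim j}v_iv_j+\sum_Ge_GL_G(v),\qquad\mathcal U:=\{L_G>0\text{ for all }G\}.$$
At a local minimum in $\mathcal U$, we have $e=0$. We first prove the two statements for $(\mathcal E,\mathcal U)$, and then put this pair in the required form. We view a binary vector $v$ as a set of tokens on the puzzle.

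\textit{Statement 1.} Take $\mu=1$. Suppose that the puzzle is open and that a trap is contained in $\mathcal U$. We follow a nonincreasing path from it, which must stay in $\mathcal U$. Since $\mathcal E$ is affine in each variable, we can make $v$ binary. If $i\sim j$ are both tokens, removing $i$ does not increase $\mathcal E$. After all such removals, the tokens form a state, because every $L_G$ is still positive. Each move is carried out at a constant level by adding the new token and then removing the old one. When the marked vertex is reached, its group has $L_G=0$. This is a contradiction.

Suppose now that some state cannot reach the marked vertex. At a vertex of the cube with $k_G$ tokens in group $G$, the function $\mathcal E$ equals, up to a constant,
$$\sum_G\tfrac12(k_G-1)(k_G-2)+\sum_{\text{edges }ij}v_iv_j+\sum_Ge_GL_G(v)\geqslant0 .$$
Our state, with $e=0$, is thus a global minimum. The global minima form a union of faces of the cube. Let $K$ be the component containing our state. It is a trap.

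Each vertex of $K$ has one or two tokens per group and no adjacent tokens. The states contained in one such token set are connected by moves, and neighboring vertices of $K$ contain a common state. Therefore no vertex of $K$ has a token on the marked vertex. It follows that $L_G\geqslant1$ on $K$ for all $G$, so $K\subset\mathcal U$.

\textit{Statement 2.} Take $\mu=1/2$ and remove the mark. Every state, with $e=0$, is a local minimum in $\mathcal U$, since all inward partial derivatives are positive there.

Conversely, consider a local minimum in $\mathcal U$. A function that is affine in each variable is constant on the smallest face containing a local minimum. At the vertices of the cube, each $\partial\mathcal E/\partial v_i$ belongs to $\mathbb Z+1/2$ and so is nonzero. Hence $v$ is binary. No two tokens satisfy $i\sim j$, since removing one would decrease $\mathcal E$. Every group has a token, so $v$ is a state.

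\textit{Normalization.} Write each variable as $(1+u_a)/2$. Up to a constant,
$$4\mathcal E=\sum_{a<b}W_{ab}u_au_b+\sum_a\kappa_au_a,$$
where $W_{ab}\in\{0,1\}$ and the $\kappa_a$ are integers of polynomial magnitude. Replace each $\kappa_a$ by $\operatorname{sign}(\kappa_a)$ times the sum of $|\kappa_a|$ new \textit{reference} variables. Add three further reference variables, and couple every two reference variables with coefficient $-1$. This defines $h$. Let $\mathcal X$ index the variables that come from the $e_G$. No two of them are coupled.

Consider a local minimum of $h$, and let $S$ be the sum of its reference variables. Since $h$ is even, assume that $S\geqslant0$. Each reference variable is coupled to at most one original variable, so
$$\partial_ah\leqslant1+u_a-S$$
for every reference index $a$. If $u_a<1$, then $\partial_ah\geqslant0$. A positive derivative would force $u_a=-1$ and $S<0$, so $\partial_ah=0$. There cannot be two such indices, since raising both would decrease $h$. There cannot be exactly one either, since then $S-u_a\geqslant2$.

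Thus all reference variables equal $1$. On the face where this holds, their partial derivatives are negative, $h$ equals $4\mathcal E$ up to a constant, and $U$ coincides with $\mathcal U$. Up to a global change of sign, the local minima and the traps of $h$ are therefore exactly those of $\mathcal E$.

\end{document}
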